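\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}_\Pi}
\newcommand{\LL}{\mathcal{L}_{\mathrm{L}}}
\newcommand{\LS}{\mathcal{L}_{\mathrm{SL}}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Choice of Stein Operator Changes the Depth\\ of Neural Control Variates Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural control variates are obtained by applying either a second-order Stein operator to a scalar network or a first-order Stein operator to a vector-valued network. Both can approach zero variance, and the choice between them is usually made for convenience. This paper shows that in high dimensions they are exponentially far apart. For Bayesian logistic regression with $d$ parameters and $\nu d$ observations, the worst-case variance left by a network with $D$ hidden layers is, up to logarithmic factors, $\nu^{-\Theta(D)}$ for the second-order operator and $\nu^{-2^{\Theta(D)}}$ for the first-order operator. The networks have smooth activations and unrestricted width, while $\nu$ and the norms of the weight matrices are at most small powers of $d$. The gain comes from the non-uniqueness of solutions to the first-order Stein equation, and the matching lower bound holds against all of these solutions at once.
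\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns Monte Carlo estimation of an integral $\Pi[f]=\int f\,\mathrm{d}\Pi$, where $\Pi$ is a distribution on $\R^d$ with density $\pi\propto e^{-V}$ and $\nabla V$ is available. The motivating case is a Bayesian posterior with many parameters and still more observations.

A \emph{control variate} (CV) is a function with zero integral that is subtracted from $f$ to reduce its variance. Stein's method supplies such functions through the first-order and second-order Langevin operators
\[
\LL v=\nabla\cdot v+v\cdot\nabla\log\pi,\qquad \LS u=\Delta u+\nabla u\cdot\nabla\log\pi ,
\]
which act on vector fields $v$ and scalar functions $u$ respectively. The variance vanishes when the \emph{Stein equation}, $\LL v=f-\Pi[f]$ or $\LS u=f-\Pi[f]$, is solved. Since $\LS u=\LL\nabla u$, the second-order operator restricts attention to gradient fields. For exact solutions this costs nothing, because under standard conditions a gradient solution exists.

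\citet{Si} placed both operators in one framework, in which $\Var[f-\mathcal{L}u]$ is minimized over polynomials, kernel expansions or neural networks (NNs). They proved that the variance tends to zero as the class becomes dense, and they compared classes experimentally, using $\LS$. Their NNs were the least affected by dimension. On high-dimensional logistic regression, however, a network of fixed size was overtaken by other methods as the training set grew, and they suggested that more depth might help. They also named the choice of Stein operator as a subject for further work. We show that the questions of depth and of operator are closely linked.

Consider logistic regression with $\nu$ observations per parameter. We prove that, in high dimensions, reducing the variance to $\nu^{-p}$ takes a depth of order $p$ with $\LS$, and a depth of order $\log p$ with $\LL$. In both cases the depth is sufficient for every posterior in the class, and necessary for some posterior however wide the network is. The reason for the gap is that a solution of the Stein equation expands into trees. A gradient field must grow every branch of a tree, including the longest. A general field can grow only the shortest branch, so that the trees stay balanced.

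The paper is arranged as follows. Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:methods} specifies the classes of CVs and gives the construction. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conclusion} discusses their limits. The contribution is theoretical and no experiments are reported.

\section{Background}
\label{sec:background}

Both operators are in regular use:
\begin{itemize}
\item The operator $\LS$ underlies the polynomial CVs of \citet{Assaraf} and \citet{Mira}, which have $\binom{d+p}{p}-1$ coefficients at degree $p$. It is also used by \citet{South}, whose estimators are designed for nearly Gaussian posteriors. For NNs, \citet{Belomestny} proved that $m$ training samples give asymptotic variance $m^{-\beta/(2\beta+d)}$, up to logarithms, under a smoothness condition indexed by $\beta$. That rate deteriorates with $d$.
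\item The operator $\LL$ underlies the control functionals of \citet{Oates} and the neural CVs of \citet{Wan}. In physics the identity $\Pi[\LL v]=0$ is the Schwinger--Dyson equation, and it was used to build CVs by \citet{Bhattacharya}. The advantage attributed to $\LL$ by \citet{Belomestny} is that it avoids second derivatives during training.
\end{itemize}
We know of no earlier result that separates the expressive power of the two constructions. The benefit of depth has been studied extensively for the approximation of a prescribed function:
\begin{itemize}
\item \citet{Eldan} and \citet{SafranRV} separate one hidden layer from two. \citet{Safran} obtains a hierarchy at all depths for ReLU networks, and \citet{Ren} separate constant from logarithmic depth for networks with regular activations and controlled weights. For well-behaved targets and distributions, lower bounds against general deep networks meet barriers from circuit complexity \citep{Vardi}.
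\item Lower bounds through the rank of a flattened coefficient tensor go back to \citet{Nisan}. They were applied to networks by \citet{Cohen}, and to Hermite coefficients of shallow networks by \citet{Bruna}.
\end{itemize}
These results do not apply to $\LL$, because there is no prescribed function to approximate. Any field $v$ with $\nabla\cdot(\pi v)=0$ can be added to a solution, and our upper bound shows that this freedom removes most of the depth.

Besides flattenings, our proofs use several known tools: iteration of the Schwinger--Dyson equation, the trace estimator of \citet{Hutchinson}, the tree expansion of Langevin dynamics \citep{Parisi}, Appell polynomials \citep{Avram}, and the bound of \citet{Mingo} for sums over graphs of matrices.

\section{Methods}
\label{sec:methods}

Section~\ref{sec:classes} defines the posteriors, integrands and networks, and Section~\ref{sec:selection} constructs the CVs. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, $\|\cdot\|_m$ for the $L^m$ norm and $\odot$ for the entrywise product.

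\subsection{Classes of Control Variates}
\label{sec:classes}

Take covariates $a_1,\dots,a_N\in\R^d$, forming the rows of a matrix $A$, responses $Y_i\in\{0,1\}$, and a Gaussian prior with any mean $x_0$ and identity covariance. The posterior has potential
\[
V(x)=\tfrac12|x-x_0|^2+\sum_{i=1}^N\big\{\log(1+e^{a_i\cdot x})-Y_i\,a_i\cdot x\big\}.
\]
Fix $\rho\ge1$, and let $\mathcal{P}(d,\nu)$ be the set of such posteriors with
\[
N\le\nu d,\qquad \|A\|\le\rho,\qquad \max_i|a_i|\le\rho\,\nu^{-1/2}.
\]
After whitening, this covers logistic regression with Zellner's $g$-prior, for fixed $g$ and $\nu=N/d$, whenever the leverages are at most a constant multiple of their average. The covariates need not be random. Note that $I\preceq\nabla^2V\preceq(1+\rho^2/4)I$.

The integrands are those that define posterior means and covariances. With $\mu=\Pi[x]$ and $y=x-\mu$, let $\mathcal{F}$ consist of the functions $w\cdot y$ and $(w\cdot y)(w'\cdot y)$, where $|w|=|w'|=1$.

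For $D\ge1$ and $B\ge1$, let $\mathcal{N}_m(D,B)$ be the set of networks
\[
W_{D+1}\circ\sigma_D\circ W_D\circ\dots\circ\sigma_1\circ W_1:\R^d\to\R^m .
\]
Each $W_i$ is affine, and its linear part has operator norm at most $B$. Each $\sigma_i$ acts coordinatewise. Every unit may have its own smooth activation, provided that the derivatives of orders $1,\dots,2^{D+3}$ are bounded by $B$. Widths and biases are unrestricted. The identity is an allowed activation, so skip connections are covered, and so are tanh, softplus and GELU once $B$ exceeds a constant depending on $D$. For these networks $\Pi[\LS u]=\Pi[\LL v]=0$, by integration by parts.

The quantities to be determined are the worst-case residual variances
\begin{align*}
\mathcal{E}_{\mathrm{SL}}&=\sup_{\Pi\in\mathcal{P}(d,\nu),\,f\in\mathcal{F}}\ \inf_{u\in\mathcal{N}_1(D,B)}\Var[f-\LS u],\\
\mathcal{E}_{\mathrm{L}}&=\sup_{\Pi\in\mathcal{P}(d,\nu),\,f\in\mathcal{F}}\ \inf_{v\in\mathcal{N}_d(D,B)}\Var[f-\LL v].
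\end{align*}
Throughout, $C$ and $c$ are positive constants that depend only on $D$ and $\rho$ and may change from line to line.

\subsection{Selection of a Control Variate}
\label{sec:selection}

Put $\epsilon=\nu^{-1/2}$. We aim for a residual of size $\epsilon^p$, where the integer $p\ge1$ will be a function of $D$. Let $G=\nabla^2V(\mu)$, and let $\zeta_1,\zeta_2,\dots$ be independent auxiliary vectors with law $N(0,G^{-1})$. A bar denotes subtraction of the mean, taken jointly over $x\sim\Pi$ and the auxiliary vectors.

Let $\varsigma$ be the logistic function. Expand it about each $a_i\cdot\mu$ and use $\Pi[\nabla V]=0$ to obtain
\begin{equation}
\label{eq:taylor}
y=G^{-1}\nabla V+\sum_{r=2}^pq_r+q_*,\qquad
\begin{aligned}
q_r&=-G^{-1}A^\top\diag(c_r)\,\overline{(Ay)^{\odot r}},\\
q_*&=-G^{-1}A^\top\,\overline{\varrho(Ay)}.
\end{aligned}
\end{equation}
Here $c_{r,i}=\varsigma^{(r)}(a_i\cdot\mu)/r!$, and the remainder $\varrho$ acts coordinatewise with $|\varrho_i'(t)|\le C|t|^p$. We substitute \eqref{eq:taylor} repeatedly into $f$ and integrate by parts. The terms that arise are indexed by trees.

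\paragraph{Expansion trees.}
An \emph{expansion tree} $\tau$ is a rooted tree whose vertices take values as follows.
\begin{itemize}
\item A leaf carries a $d\times d$ matrix $K$. It is either \emph{live}, with value $Ky$, or \emph{dead}, with value $K\zeta_i$ for some $i$.
\item An inner vertex carries a $d\times N$ matrix $M$ and has $r\ge2$ children. If their values are $g_1,\dots,g_r$, its value is $M\,\overline{Ag_1\odot\dots\odot Ag_r}$.
\item The root has one child and value $w\cdot g_1$, or two children and value $\overline{(w\cdot g_1)(w'\cdot g_2)}$, according to the form of $f$.
\end{itemize}
The value of the root is denoted by $P_\tau$. All means are recomputed whenever a tree is modified. The \emph{initial tree} consists of the root and one or two live leaves with $K=I$, and its value is $f-\Pi[f]$.

The \emph{order} of a tree is its number of leaves minus the number of children of its root. A \emph{fork} is a vertex at least two of whose child subtrees contain a live leaf. The \emph{level} of a live leaf is the number of forks above it, and the \emph{height} of a tree is its largest level. The order controls the size of $P_\tau$. The height controls the depth needed to compute it, since vertices other than forks act affinely once the auxiliary vectors are frozen.

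\paragraph{Rewriting a leaf.}
Let $\ell$ be a live leaf. Write $v_{\tau,\ell}$ for the gradient of $P_\tau$ with respect to the copy of $y$ at $\ell$, the subtracted means being held fixed. Then $\nabla P_\tau=\sum_\ell v_{\tau,\ell}$. For another live leaf $\ell'$, the \emph{contraction} $\tau[\ell,\ell']$ replaces $y$ at both leaves by one fresh auxiliary vector $\zeta$. For $r\in\{2,\dots,p,*\}$, the \emph{graft} $\tau[\ell\to r]$ replaces $y$ at $\ell$ by $q_r$. For $r\ne*$ this is again an expansion tree, in which $\ell$ has become a vertex with $r$ live leaves.

For $s\ge0$, let $\tau(s)$ be obtained by replacing $K$ by $Ke^{-sG}$ at every live leaf and then multiplying one designated live leaf by $e^s$. This increases no matrix norm. Let $\tau(s,\ell)$ be $\tau(s)$ with the matrix at $\ell$ multiplied on the right by $G$.

\begin{lemma}
\label{lem:rewrite}
Let $\ell$ be a live leaf of $\tau$, and put $R_{\tau,\ell}=\sum_{\ell'}\E_\zeta P_{\tau[\ell,\ell']}+\sum_rP_{\tau[\ell\to r]}$. Then
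\begin{equation}
\label{eq:first}
P_\tau=\LL(-G^{-1}v_{\tau,\ell})+R_{\tau,\ell}.
\end{equation}
Moreover, if $s$ is a standard exponential random variable, then
\begin{equation}
\label{eq:second}
P_\tau=\E_s\Big[\LS(-P_{\tau(s)})+\sum_{\ell\text{ live}}R_{\tau(s,\ell),\ell}\Big].
\end{equation}
\end{lemma}

\paragraph{The procedure.}
Start from the initial tree. Discard any tree without live leaves. Leave in the residual any tree that has order at least $p$ or contains $q_*$. Rewrite every other tree, and treat the trees so produced in the same way. For $\LS$ we use \eqref{eq:second}, which grafts at every live leaf. For $\LL$ we use \eqref{eq:first} \emph{at a live leaf of smallest level}. Finally, we sum the arguments of the Stein operator and average over $\lceil\nu^p\rceil$ independent draws of the auxiliary variables.

\section{Theoretical Assessment}
\label{sec:theory}

This section states the results, whose proofs are in Appendix~\ref{app}. We begin with what the procedure achieves.

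\begin{proposition}
\label{prop:upper}
Let $d\ge C$, $2\le\nu\le d$ and $B\ge(\nu\log d)^C$. For every $\Pi\in\mathcal{P}(d,\nu)$ and $f\in\mathcal{F}$ there are $u\in\mathcal{N}_1(D,B)$ and $v\in\mathcal{N}_d(D,B)$ such that
\begin{align*}
\Var[f-\LS u]&\le(\log d)^C\,\nu^{-p}\quad\text{with } p=D,\\
\Var[f-\LL v]&\le(\log d)^C\,\nu^{-p}\quad\text{with } p=2^{\lceil D/2\rceil}-1 .
\end{align*}
In each case the width is at most $Cd\nu^{p+1}$.
\end{proposition}

The next question is whether a better scalar network could close the gap. It cannot.

\begin{proposition}
\label{prop:scalar}
Let $d\ge C$, $2\le\nu\le d^c$ and $B\le d^c$. There are $\Pi\in\mathcal{P}(d,\nu)$ and a linear $f\in\mathcal{F}$ such that
\[
\Var[f-\LS u]\ge c\,\nu^{-(2D+1)}\qquad\text{for all }u\in\mathcal{N}_1(D,B).
\]
\end{proposition}

The proof shows that the solution of the second-order equation, which is unique up to a constant, has a derivative that no such network can reproduce. For $\LL$ we instead examine how $\Pi[f]$ responds to exponential tilts of $\Pi$. This response constrains every solution, and it shows that balanced trees are essentially the best possible.

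\begin{proposition}
\label{prop:vector}
Let $d\ge C$, $2\le\nu\le d^c$ and $B\le d^c$. There are $\Pi\in\mathcal{P}(d,\nu)$ and a quadratic $f\in\mathcal{F}$ such that
\[
\Var[f-\LL v]\ge c\,\nu^{-2^{D+3}}\qquad\text{for all }v\in\mathcal{N}_d(D,B).
\]
\end{proposition}

Both lower bounds apply when $\nu$ is fixed and $d\to\infty$. At a fixed depth, therefore, the zero-variance limit cannot be approached uniformly in dimension with either operator, unless $B$ grows polynomially in $d$. The three propositions combine to give the main result.

\begin{theorem}
\label{thm:main}
For every $D\ge1$ and $\rho\ge1$ there are $C,c>0$ such that, whenever $d\ge C$, $\nu\ge2$ and $(\nu\log d)^C\le B\le d^c$,
\begin{align*}
c\,\nu^{-(2D+1)}&\le\mathcal{E}_{\mathrm{SL}}\le(\log d)^C\,\nu^{-D},\\
c\,\nu^{-2^{D+3}}&\le\mathcal{E}_{\mathrm{L}}\le(\log d)^C\,\nu^{-(2^{\lceil D/2\rceil}-1)}.
\end{align*}
\end{theorem}

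To express this in terms of depth, fix an integer $p\ge1$. Take $B=d^\kappa$ and $\nu=d^\gamma$, where $\kappa>0$ is small in terms of $(p,\rho)$ and $\gamma>0$ is small in terms of $(p,\rho,\kappa)$. For all large $d$, the least depths $D_{\mathrm{SL}}$ and $D_{\mathrm{L}}$ that guarantee a variance of at most $\nu^{-p}$ then satisfy
\[
\frac{p-1}{2}\le D_{\mathrm{SL}}\le p+1,\qquad \log_2p-3\le D_{\mathrm{L}}\le2\log_2(p+2)+1 .
\]

\section{Conclusion}
\label{sec:conclusion}

This paper determined, up to constant factors, the depth that neural CVs need for high-dimensional, large-sample logistic regression. It was shown that (i) neither Langevin operator allows depth to be replaced by width; (ii) restricting to gradient fields increases the required depth exponentially; (iii) the first-order operator attains its optimal depth through balanced trees.

The results concern what networks can represent. The lower bounds hold for every training method, but we do not prove that stochastic gradient descent finds the networks of Proposition~\ref{prop:upper}. Their parameters involve posterior expectations and their width grows with the variance reduction, so no saving in total computing time is claimed. It remains open to remove the logarithmic factors, to find the exact exponents, and to prove Proposition~\ref{prop:vector} for a linear integrand.

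\appendix

\section{Proofs of Theoretical Results}
\label{app}

\subsection{Some Elements from Functional Analysis and Multilinear Algebra}

We use three standard facts \citep{BGL}. First, under any law $e^{-U}$ with $\nabla^2U\succeq I$, smooth functions satisfy
\begin{equation}
\label{eq:poincare}
\|g-\E g\|_m\le\sqrt{m-1}\,\|\nabla g\|_m,\qquad m\ge2 .
\end{equation}
For $m=2$ this is the Poincar\'e inequality, and for $m>2$ it follows from the logarithmic Sobolev inequality \citep{Aida}. Second, $\LS$ generates the Langevin diffusion and has spectral gap at least one, so $\Var[u]\le\|\LS u\|_2^2$ on its domain. Third, integration by parts gives
\begin{equation}
\label{eq:div}
\|\LL v\|_2^2=\Pi\big[\operatorname{tr}((\nabla v)^2)+v^\top\nabla^2V\,v\big]\le\|\nabla v\|_2^2+C\|v\|_2^2 .
\end{equation}

Consider a finite tree. Call its vertices of degree one \emph{legs} and its other vertices \emph{nodes}. Give each vertex $\alpha$ an index $i_\alpha$ with a finite range, and each edge $\alpha\beta$ a matrix $M^{\alpha\beta}$. The associated \emph{tree tensor}, indexed by the legs, and its \emph{weight} are
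\[
S=\sum_{\text{node indices}}\ \prod_{\alpha\beta}M^{\alpha\beta}_{i_\alpha i_\beta},\qquad \operatorname{wt}(S)=\prod_{\alpha\beta}\|M^{\alpha\beta}\| .
\]
A diagonal factor at a node can be absorbed into an adjacent edge. Contracting a leg of one tree tensor with a leg of another gives a tree tensor, and the weights multiply. For a set $I$ of legs, the \emph{flattening} $S_I$ is $S$ viewed as a matrix whose rows are indexed by the legs in $I$. We say that $I$ \emph{splits} a set of legs if it contains some but not all of them. Part (a) below is a case of the bound of \citet{Mingo}, and we follow their argument.

\begin{lemma}
\label{lem:tree}
Let $S$ be a tree tensor.
\begin{enumerate}
\item[(a)] If $I$ splits the legs, then $\|S_I\|\le\operatorname{wt}(S)$. In particular, $|S|\le\sqrt n\operatorname{wt}(S)$ if some leg has dimension $n$.
\item[(b)] Let $\alpha\beta$ join two nodes of degree at least three, and suppose that $I$ splits the legs on each side of this edge. Then the bound on $\|S_I\|$ holds with the factor $\|M^{\alpha\beta}\|$ replaced by $\max_{i,i'}|M^{\alpha\beta}_{ii'}|$.
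\item[(c)] Suppose that $I$ is the set of legs in some, but not all, of the branches at a node. Then $S_I=Q_1Q_2^\top$, where $Q_1$ and $Q_2$ are flattened tree tensors with legs $I$ and $I^c$ respectively, plus one new leg each, and $\operatorname{wt}(Q_1)\operatorname{wt}(Q_2)=\operatorname{wt}(S)$. Hence $|\langle S,T\rangle|\le|Q_1|\,|Q_2|\,\|T_I\|$ for any tensor $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Direct a path from a leg outside $I$ to a leg in $I$. Add the other legs one at a time, each with the path joining it to the part already built. Direct that path towards the leg if the leg is in $I$, and away from it otherwise. Every node now has $r\ge1$ incoming and $r'\ge1$ outgoing edges. It acts by the map that sends $e_i^{\otimes r}$ to $e_i^{\otimes r'}$ and all other basis tensors to zero, which has norm one. Since a tree has no cycles, $S_I$ is a composition of these maps and of the edge matrices, each tensored with an identity. For the last claim, take $I$ to be a single leg.

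(b) Delete the edge and apply (a) to both components. With the index of $\alpha$ fixed at $i$, the first flattening has the form $U(e_ie_i^\top\otimes \mathrm{Id})W$, where $U$ and $W$ do not depend on $i$ and $\|U\|\|W\|$ is at most the weight of the component. The second has the same form, with matrices $U'$ and $W'$. So $S_I=(U\otimes U')\Delta(W\otimes W')$, where $\Delta$ is diagonal with entries $M^{\alpha\beta}_{ii'}$.

(c) Make two copies of the node, divide the branches between them, and attach a new leg to each copy by an identity matrix.
\end{proof}

Repeated use of the chain rule gives the following description of a network.

\begin{lemma}
\label{lem:chain}
Let $v\in\mathcal{N}_m(D,B)$ and $1\le r\le2^{D+3}$. At each $x$, the tensor $\nabla^rv(x)$ is a sum of at most $C$ tree tensors of weight at most $B^C$. Each has one output leg and $r$ input legs, and the path from the output leg to any input leg has $D$ nodes.
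\end{lemma}

\begin{proof}
Let $g_i=\sigma_i(W_ig_{i-1})$ be the $i$th hidden layer. For a set $I$ of differentiations, the formula of Fa\`a di Bruno reads
\[
\partial^Ig_i=\sum_{\{I_1,\dots,I_b\}}\sigma_i^{(b)}\odot W_i\partial^{I_1}g_{i-1}\odot\dots\odot W_i\partial^{I_b}g_{i-1},
\]
where the sum is over partitions of $I$ and only the linear part of $W_i$ appears. Each term is a node with $b$ children, whose index runs over the units of layer $i$. Iterating down to the input gives the trees. Each has at most $rD$ nodes, and every matrix and diagonal factor has norm at most $B$.
\end{proof}

Finally, we need two ways to bound a variance from below. Let $\Pi_\theta$ have density proportional to $e^{\theta\cdot x}\pi(x)$.

\begin{lemma}
\label{lem:test}
Let $T$ be a tensor of order $k$, with $1\le k\le2^{D+3}$ and $|T|=1$.
\begin{enumerate}
\item[(a)] If $g\in C^k$ has bounded derivatives of orders $1,\dots,k$, then $|\langle T,\Pi[\nabla^kg]\rangle|\le C\,\Var[g]^{1/2}$.
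\item[(b)] If $g$ has polynomial growth, then $|\langle T,\nabla_\theta^k\,\Pi_\theta[g]\rangle|\le k!\,\Var[g]^{1/2}$ at $\theta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\LL$ act on the last index of a tensor field. Integration by parts writes the pairing as $(-1)^k\Pi[g\,\LL^kT]$, and $\LL^kT$ has mean zero. For a tensor field $v$, the difference $\nabla^j\LL v-\LL\nabla^jv$ is a sum of contractions of $\nabla^{r+1}V$ with $\nabla^{j-r}v$ along one index, where $1\le r\le j$. The Hessian of $V$ is bounded, and its higher derivatives are one-node tree tensors of weight at most $C$. Lemma~\ref{lem:tree}(a) and \eqref{eq:div} therefore give $\|\nabla^j\LL v\|_2\le C\sum_{i\le j+1}\|\nabla^iv\|_2$. Iterating shows that $\|\LL^kT\|_2\le C$.

(b) We may take $T$ symmetric with $|T|\le1$. The pairing equals $\Pi[g\varphi_T]$, where
\[
\varphi_T(x)=\big\langle T,\nabla_\theta^k\big(e^{\theta\cdot x}/\Pi[e^{\theta\cdot x}]\big)\big\rangle\big|_{\theta=0}
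\]
is an Appell polynomial. It has mean zero, and $\partial_i\varphi_T=k\,\varphi_{T(e_i,\cdot)}$. The Poincar\'e inequality and induction on $k$ give $\|\varphi_T\|_2\le k!\,|T|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rewrite}}

\begin{proof}
For a matrix field $U$ with $d$ columns, put $\delta U=U\nabla V-\sum_i(\partial_iU)e_i$. This is $-\LL$ applied to each row. Consider a vertex on the path from $\ell$ to the root. Let $g$ be its value, and let $J$ be the Jacobian of $g$ with respect to the copy of $y$ at $\ell$. We claim that
\begin{equation}
\label{eq:induct}
g=\delta(JG^{-1})+\sum_{\ell'}\E_\zeta\,g[\ell,\ell']+\sum_rg[\ell\to r],
\end{equation}
where $\ell'$ runs over the other live leaves below this vertex and the brackets denote its value in the modified tree. At $\ell$ itself, this is \eqref{eq:taylor} multiplied by $K$.

Suppose that \eqref{eq:induct} holds at some vertex. Its parent has value $\overline{\Phi g}$ and Jacobian $\Phi J$, where the matrix $\Phi$ is determined by the other children. The product rule and $\E[\zeta\zeta^\top]=G^{-1}$ give
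\begin{equation}
\label{eq:leibniz}
\Phi\,\delta(JG^{-1})=\delta(\Phi JG^{-1})+\E_\zeta\big[(\zeta\cdot\nabla\Phi)\,J\zeta\big].
\end{equation}
If a subtree contains the fresh vector $\zeta$ at exactly one leaf, then every value above that leaf is linear in $\zeta$, and the means subtracted along that path are zero. Thus $J\zeta$ is the value of $g$ when $\zeta$ is placed at $\ell$. In the same way, $\zeta\cdot\nabla\Phi$ is the sum, over the live leaves $\ell'$ in the other child subtrees, of the value of $\Phi$ when $\zeta$ is placed at $\ell'$. The last term of \eqref{eq:leibniz} therefore supplies the new contractions, before centring at the parent.

Now multiply \eqref{eq:induct} by $\Phi$, substitute \eqref{eq:leibniz}, and subtract from every term its mean. The term $\delta(\Phi JG^{-1})$ has mean zero and is unchanged. This proves \eqref{eq:induct} at the parent. At the root $J=v_{\tau,\ell}^\top$, which gives \eqref{eq:first}.

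For \eqref{eq:second}, note that $P_\tau$ is linear in each leaf matrix. So $e^{-s}P_{\tau(s)}$ equals $P_\tau$ at $s=0$, tends to zero as $s\to\infty$, and has derivative $-e^{-s}\sum_\ell P_{\tau(s,\ell)}$. Hence $P_\tau=\E_s\sum_\ell P_{\tau(s,\ell)}$. Apply \eqref{eq:first} to $\tau(s,\ell)$ at $\ell$, and use
\[
\sum_\ell G^{-1}v_{\tau(s,\ell),\ell}=\sum_\ell v_{\tau(s),\ell}=\nabla P_{\tau(s)} .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
\emph{Step 1: termination and height.} A graft with $r\ne*$ raises the order. A contraction preserves the order and lowers the number of live leaves. So the procedure produces at most $C$ trees, each with at most $C$ vertices and with matrices of norm at most $C$.

For $\LS$ we have $p=D$. A tree that is rewritten has order at most $D-1$, so it has at most $D-1$ inner vertices and height at most $D$.

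For $\LL$ put $h=\lceil D/2\rceil$, so that $p=2^h-1$. We claim that every rewritten tree has height at most $h$. This holds for the initial tree, and contractions do not increase any level. A graft raises the height above $h$ only if the chosen leaf has level $h$. That leaf has the smallest level, so all live leaves then have level $h$, and there are at least $2^h$ of them. The new tree has at least $2^h+1$ leaves and order at least $2^h-1=p$. It is therefore not rewritten.

\emph{Step 2: the size of a tree.} For a random quantity $Q$, write $Q\prec b$ if $\|Q\|_m\le(m\log d)^Cb$ for all $m\ge2$. By H\"older's inequality this relation is multiplicative. It is also preserved by taking the maximum of $d^C$ quantities, as one sees by using the $L^{m\log d}$ norm. The estimates that follow are uniform in the exponential times.

We claim that the value $g$ of a non-root subtree with $k$ leaves satisfies
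\begin{equation}
\label{eq:size}
\|\partial g\|\prec\epsilon^{k-1},\qquad \max_i|a_i\cdot g|\prec\epsilon^k,
\end{equation}
where $\partial g$ is the Jacobian with respect to $x$ and all auxiliary vectors. The first bound implies the second. Indeed, $g$ has mean zero, $|a_i|\le\rho\epsilon$, $N\le d^2$, and \eqref{eq:poincare} applies to the joint law because $G\succeq I$. The first bound is clear at a leaf. At an inner vertex it follows by induction from
\[
\partial g=\sum_jM\diag\Big(\bigodot_{j'\ne j}Ag_{j'}\Big)A\,\partial g_j .
\]
The function $q_*$ has mean zero and $\|\partial q_*\|\le C\max_i|a_i\cdot y|^p\prec\epsilon^p$. So \eqref{eq:size} remains true if $q_*$ is counted as $p+1$ leaves.

By \eqref{eq:poincare} again, $w\cdot g\prec\epsilon^{k-1}$ for a unit vector $w$. Hence $P_\tau\prec\epsilon^{\operatorname{order}(\tau)}$, and every tree left in the residual satisfies $P_\tau\prec\epsilon^p$.

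\emph{Step 3: averaging.} We treat the two operators together and write $\mathcal{L}$ for either one. Let $\omega$ collect the auxiliary vectors and times, and let $U^\omega$ be the sum of the arguments of $\mathcal{L}$ produced by the procedure. A tree without live leaves has $\E_\omega P_\tau=0$. Lemma~\ref{lem:rewrite} and Step 2 therefore give
\[
f-\Pi[f]-\E_\omega\mathcal{L}U^\omega\prec\epsilon^p .
\]
They also give $\mathcal{L}U^\omega\prec1$, since by \eqref{eq:first} this is a sum of at most $C$ terms $P_\tau-R_{\tau,\ell}$. Let $U$ be the average of $n_0=\lceil\nu^p\rceil$ independent copies of $U^\omega$. Then
\begin{equation}
\label{eq:mc}
\E\,\Var[f-\mathcal{L}U]\le(\log d)^C(\epsilon^{2p}+n_0^{-1})\le(\log d)^C\nu^{-p}.
\end{equation}

\emph{Step 4: counting layers.} Freeze the auxiliary variables. A subtree without live leaves is then constant, and a vertex with just one non-constant child is an affine function of that child. So a tree or subtree of height $j$ is computed by affine maps and $j$ rounds of entrywise products. For $\LS$, the function $U$ thus needs at most $D$ rounds.

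For $\LL$, let $M_1,\dots,M_j$ be the matrices of the inner vertices on the path from the root to $\ell$. After exchanging $w$ and $w'$ if necessary,
\begin{equation}
\label{eq:back}
v_{\tau,\ell}^\top=\Delta_0\,w^\top(M_1\Delta_1A)\cdots(M_j\Delta_jA)K .
\end{equation}
Here $\Delta_0$ is $1$, or $w'\cdot g$ for the other child $g$ of the root. For $i\ge1$, $\Delta_i$ is the diagonal matrix of the product of the vectors $Ag$ over the children off the path. A factor $\Delta_i$ is constant unless its vertex is a fork, in which case it involves only subtrees of height at most $h-1$. We compute these subtrees in $h-1$ rounds, and then evaluate \eqref{eq:back} from left to right in at most $h$ more. The total is $2h-1\le D$.

Each round is one hidden layer with power activations, by the identity
\[
t_1\cdots t_r=\frac1{2^rr!}\sum_{\varepsilon\in\{\pm1\}^r}\varepsilon_1\cdots\varepsilon_r\,(\varepsilon_1t_1+\dots+\varepsilon_rt_r)^r .
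\]
Identity units carry earlier values forward and pad the depth to $D$. The width is at most $C(N+d)n_0\le Cd\nu^{p+1}$.

\emph{Step 5: bounded activations.} Let $Q(x)$ be the maximum of $|U(x)|$ and of the absolute values of all entries that are multiplied in Step 4, including the constant ones. By \eqref{eq:size} and \eqref{eq:back}, $Q\prec1$. Markov's inequality with $m=(\log d)^2$ gives a level $\Lambda=(\log d)^C$ such that $Q\ge\Lambda$ has probability at most $e^{-(\log d)^2}$. By Markov's inequality again, we can fix the auxiliary variables so that the set $\Omega=\{x:Q(x)<\Lambda\}$ satisfies
\[
\Pi(\Omega^c)\le4e^{-(\log d)^2},\qquad \|\mathcal{L}U\|_4\le(\log d)^C,
\]
and so that $\Var[f-\mathcal{L}U]$ is at most four times the bound in \eqref{eq:mc}.

Since $\Omega$ is not empty, all constant factors are below $\Lambda$. Hence the linear maps in Step 4 have norm at most $\sqrt{n_0}\,\Lambda^C$. Replace each activation $t^r$ with $r\ge2$ by $t^r\phi(t/(r\Lambda))$, where $\phi$ is a fixed smooth, compactly supported function equal to one on $[-1,1]$. The resulting network $\tilde U$ is admissible with $B=(\nu\log d)^C$, and it equals $U$ on the open set $\Omega$.

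The first two derivatives of $\tilde U$ are bounded by $d^C$. Also $|\tilde U|\le\Lambda$ on $\Omega$, which contains a point with $|y|\le2\sqrt d$. Hence $\|\mathcal{L}\tilde U\|_4\le d^C$, and for $d\ge C$,
\[
\|\mathcal{L}\tilde U-\mathcal{L}U\|_2\le d^C\,\Pi(\Omega^c)^{1/4}\le d^{-p/2}\le\epsilon^p .
\]
So $\tilde U$ has the required residual variance.
\end{proof}

\subsection{A Family of Posteriors Indexed by Trees}

Both lower bounds use the following model. Let $\mathsf{T}$ be a rooted binary tree with $k-1$ nodes and a set $\mathsf{L}$ of $k\le2^{D+2}$ leaves. Add an edge $o$ above the top node, and identify each leaf with its edge. Let $n$ be the largest power of two with $2(2k-1)n\le d$, so that $n\ge cd$. Let $H$ be the normalized $n\times n$ Sylvester--Hadamard matrix. It is symmetric and orthogonal, with entries $\pm n^{-1/2}$.

Assign a block of coordinates $x^e\in\R^n$ to each edge $e$. For a node $\alpha$ with upper edge $e_0$ and lower edges $e_1,e_2$, put
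\[
Z_\alpha x=Hx^{e_0}+x^{e_1}+x^{e_2}.
\]
Take two disjoint copies of this system, and mark the second with primes. Any remaining coordinates are unused. Stack all the $Z_\alpha$ into a matrix $Z$. The block $Z_\alpha Z_\beta^\top$ is $3I$ if $\alpha=\beta$, is $H$ if $\alpha$ and $\beta$ are adjacent, and is zero otherwise. Thus $\|Z\|^2\le6$. Solving for the upper edges from the leaves upwards shows that $Z$ is surjective.

Let $\lambda\le1/6$ be a small constant, to be fixed below, and put $m_0=\lfloor\nu/2\rfloor$ and $\eta=(\lambda/(3m_0))^{1/2}$. Use each row of $\eta Z$ as a covariate $3m_0$ times, with $2m_0$ of the responses equal to one. Choose $x_0$ so that every entry of $\eta Zx_0$ is $\log2$. Then $N\le\nu d$, $\|A\|^2\le6\lambda$ and $|a_i|^2\le4\lambda/\nu$, so $\Pi\in\mathcal{P}(d,\nu)$. After translating $x_0$ to the origin,
\[
\nabla V(x)=x+\frac\lambda\eta Z^\top\psi(\eta Zx),\qquad \psi(t)=\varsigma(t+\log2)-\tfrac23 .
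\]
The two copies are independent, and
\[
\psi''(0)=-\tfrac2{27},\qquad \frac{2\lambda}{3\nu}\le\eta^2\le\lambda,\qquad \Pi[|x|^2]\le\Pi[x\cdot\nabla V]=d .
\]

\paragraph{The test tensor.}
Let $\mathbf{T}$ be the tree tensor on $\mathsf{T}$, with legs $\mathsf{L}\cup\{o\}$, that has the identity on the leaf edges and $H$ on all other edges. Let $T_j$ be its slice at index $j$ of the leg $o$. Read downwards from $o$, the tensor $\mathbf{T}$ is a composition of the isometries $H$ and $e_i\mapsto e_i\otimes e_i$, so $|T_j|=1$. Moreover, $T_j$ is a tree tensor of weight $n^{-1/2}$, because the factor $\diag(He_j)$ can be absorbed into an edge at the top node. We pair the leg $\ell$ with differentiation in the block $x^\ell$, and write $\partial^I$ for one differentiation in each block $\ell\in I$.

\paragraph{Two flows.}
For a Brownian motion $W$, let $X_t(\theta)$ solve
\begin{equation}
\label{eq:flow}
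X_t=\chi(t)\,\theta+\sqrt2\int_{t_0}^te^{-(t-s)}\,\mathrm{d}W_s-\frac\lambda\eta\int_{t_0}^te^{-(t-s)}Z^\top\psi(\eta ZX_s)\,\mathrm{d}s .
\end{equation}
In the \emph{started} flow, $t_0=0$ and $\chi(t)=e^{-t}$. This is the Langevin diffusion for $\Pi$ started at $\theta$. In the \emph{tilted} flow, $t_0=-\infty$ and $\chi=1$. For small $\lambda$, subtracting the stochastic integral turns \eqref{eq:flow} into a contraction on bounded continuous paths. So it has a unique solution, which is smooth in $\theta$. This solution is a stationary Langevin diffusion for $\Pi_\theta$, and hence $X_t(\theta)\sim\Pi_\theta$. Derivatives of $X_t$ are taken in $\theta$.

\begin{lemma}
\label{lem:flow}
The constant $\lambda$ can be fixed, depending only on $D$, so that the following hold.
\begin{enumerate}
\item[(a)] For $1\le r\le2k$, the tensor $\nabla^rX_t$ is a sum of integrals of tree tensors, of total weight at most $C\chi(t)^{1/2}$.
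\item[(b)] For every $j$, the started flow with $\theta\sim\Pi$ and the tilted flow at $\theta=0$ satisfy, respectively,
\[
\Big|\int_0^\infty\E\langle T_j,\partial^{\mathsf{L}}X^o_{t,j}\rangle\,\mathrm{d}t\Big|\ge c\,\eta^{k-1},\qquad
\big|\E\langle T_j,\partial^{\mathsf{L}}X^o_{0,j}\rangle\big|\ge c\,\eta^{k-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Until $\lambda$ is fixed, constants do not depend on it. Differentiate \eqref{eq:flow} $r$ times, and substitute the differentiated equations into themselves repeatedly. This gives a series over rooted trees with $r$ input legs, whose nodes we call \emph{vertices} to distinguish them from the nodes of $\mathsf{T}$. Each vertex has a time $s$, a label $\alpha$ that selects a block of $Z$, and $b\ge1$ children. It sends their values $g_1,\dots,g_b$ to
\[
-\lambda\,\eta^{b-1}\,Z_\alpha^\top\big[\psi^{(b)}(\eta Z_\alpha X_s)\odot Z_\alpha g_1\odot\dots\odot Z_\alpha g_b\big].
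\]
There are at most $C^m$ labelled trees with $m$ vertices. Each gives a tree tensor of weight at most $(C\lambda)^m\eta^{r-1}$, because the numbers $b-1$ sum to $r-1$. The time integration has a positive kernel of mass at most $2^m\chi(t)^{1/2}$, because $\chi\le1$ and
\[
\int_{t_0}^te^{-(t-s)}\chi(s)^{1/2}\,\mathrm{d}s\le2\chi(t)^{1/2}.
\]
The series therefore converges for small $\lambda$. It equals the derivative, since the equation for each derivative is a linear contraction once the lower derivatives are given. This proves (a).

For (b), take the input legs $\mathsf{L}$ and the output block $o$. A term vanishes unless three conditions hold. Its top vertex must be labelled by the top node of $\mathsf{T}$. The vertex above each leg $\ell$ must be labelled by the node above $\ell$. Adjacent vertices must have equal or adjacent labels. Every node of $\mathsf{T}$ then occurs as a label, so $m\ge k-1$. If $m=k-1$, the labelling is a bijection that preserves adjacency, so the tree is $\mathsf{T}$ itself. The terms with $m\ge k$ contribute at most $C\lambda^k\eta^{k-1}$ to either quantity in (b).

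The remaining term is $(-\lambda\eta)^{k-1}$ times a time integral of $T_j$ with the factors $\diag\psi''(\eta Z_\alpha X_{s_\alpha})$ inserted at its nodes. Replace these factors by $\psi''(0)I$ one at a time, from the top down. When $\alpha$ is reached, its ancestors carry only scalars. Because all entries of $H$ have the same modulus, the isometries above $\alpha$ spread the squared norm uniformly over the index $i_\alpha$. The maps applied afterwards are bounded. So the replacement at $\alpha$ changes the tensor by at most
\[
Cn^{-1/2}\,\big|\psi''(\eta Z_\alpha X_{s_\alpha})-\psi''(0)\big|\le C\eta\,n^{-1/2}|X_{s_\alpha}| .
\]
In both cases $X_{s_\alpha}\sim\Pi$, so this has expectation at most $C\eta\le C\sqrt\lambda$. Each quantity in (b) is thus
\[
(\lambda\eta)^{k-1}\big\{c_0(2/27)^{k-1}+O(\sqrt\lambda)\big\},
\]
where $c_0>0$ is the mass of the time integration and depends only on $\mathsf{T}$ and on the choice of flow. It remains to take $\lambda$ small.
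\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}

\begin{proof}
Let $\mathsf{T}$ be a chain of nodes $\alpha_0,\dots,\alpha_{2D}$, listed from the top. Attach a leaf $\ell_i$ to each $\alpha_i$, and a second leaf $\ell_{2D+1}$ to $\alpha_{2D}$. Thus $k=2D+2$. Fix any $j$ and take $f=y^o_j$. In terms of the started flow, the Stein equation is solved by
\[
u^*(\theta)=-\int_0^\infty\E f(X_t(\theta))\,\mathrm{d}t .
\]
By Lemma~\ref{lem:flow}, its derivatives of orders $1,\dots,k$ are bounded, and $|\langle T_j,\Pi[\partial^{\mathsf{L}}u^*]\rangle|\ge c\eta^{k-1}$.

Let $u\in\mathcal{N}_1(D,B)$, and let $S$ be one of the tree tensors in $\partial^{\mathsf{L}}u(x)$ given by Lemma~\ref{lem:chain}. The path in $S$ from $\ell_0$ to $\ell_{2D+1}$ has at most $2D-1$ nodes. So two legs $\ell_i$ and $\ell_{i'}$, with $1\le i<i'\le2D$, branch off this path at the same node. Let $I$ consist of all legs that branch off at that node. Then $I$ contains $\ell_i$ and $\ell_{i'}$, but neither $\ell_0$ nor $\ell_{2D+1}$. It therefore splits the legs on both sides of the edge $\alpha_i\alpha_{i+1}$ of $\mathsf{T}$, and Lemma~\ref{lem:tree}(b) gives $\|(T_j)_{I\cap\mathsf{L}}\|\le n^{-1}$.

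Factor $S$ by Lemma~\ref{lem:tree}(c). One factor contains the output leg, which has dimension one, and the other contains a leg of dimension $n$. By Lemma~\ref{lem:tree}(a), $|\langle S,T_j\rangle|\le n^{-1/2}\operatorname{wt}(S)$. Hence $|\langle T_j,\partial^{\mathsf{L}}u(x)\rangle|\le CB^Cn^{-1/2}$ for every $x$.

The spectral gap and Lemma~\ref{lem:test}(a) now give
\[
\Var[f-\LS u]^{1/2}=\|\LS(u^*-u)\|_2\ge\Var[u^*-u]^{1/2}\ge c\,\eta^{2D+1}-CB^Cd^{-1/2}.
\]
We have $\eta^2\ge c/\nu$. If $\nu$ and $B$ are at most a small enough power of $d$, and $d$ is large, the subtracted term is at most half of the first. Squaring completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vector}}

\begin{proof}
Let $\mathsf{T}$ be the complete binary tree with $k=2^{D+2}$ leaves. Write $X=X_0(\theta)$ for the tilted flow, with all derivatives taken at $\theta=0$.

\emph{Step 1: choice of the integrand.} Call a nonempty set $I\subset\mathsf{L}$ \emph{flat} if $\|\mathbf{T}_I\|\le n^{-1/2}$. Write $(\partial^IX)T_j$ for the contraction of these two tensors along the legs in $I$. Lemmas~\ref{lem:flow}(a) and~\ref{lem:tree}(a) give $|\partial^IX|^2\le Cn$. For a flat set, therefore,
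\[
\sum_{j=1}^n|(\partial^IX)T_j|^2\le|\partial^IX|^2\,\|\mathbf{T}_I\|^2\le C .
\]
There are at most $2^k$ flat sets, so we can fix $j$ such that
\begin{equation}
\label{eq:flat}
\E\,|(\partial^IX)T_j|\le Cn^{-1/2}\quad\text{for every flat }I .
\end{equation}
This choice involves no network, and by symmetry it also serves for the second copy. Put
\[
f=y^o_j\,y^{o'}_j,\qquad T=T_j\otimes T_j',\qquad \Gamma(g)=\big\langle T,\partial^{\mathsf{L}\cup\mathsf{L}'}\Pi_\theta[g]\big\rangle .
\]
The copies are independent under every $\Pi_\theta$, so Lemma~\ref{lem:flow}(b) gives $\Gamma(f)\ge c\eta^{2k-2}$.

\emph{Step 2: the response of a control variate.} Let $v\in\mathcal{N}_d(D,B)$. Integration by parts gives $\Pi_\theta[\LL v]=-\theta\cdot\Pi_\theta[v]$. Hence
\[
\Gamma(\LL v)=-\sum_{\ell\in\mathsf{L}\cup\mathsf{L}'}\E\big\langle T,\partial^{(\mathsf{L}\cup\mathsf{L}')\setminus\{\ell\}}\,v^\ell(X)\big\rangle,
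\]
where the output block $v^\ell$ is paired with the leg $\ell$ of $T$. By symmetry we may assume that $\ell\in\mathsf{L}$. The derivative in this formula is a sum of terms
\[
S=\nabla^rv^\ell(X)\big[\partial^{I_1}X,\dots,\partial^{I_r}X\big]
\]
over the partitions $\{I_1,\dots,I_r\}$ of the legs other than $\ell$. The two copies evolve separately, so a term vanishes unless each part lies within one copy. We show that every term satisfies
\begin{equation}
\label{eq:goal}
\E\,|\langle T,S\rangle|\le CB^Cn^{-1/2}.
\end{equation}

List the nodes of $\mathsf{T}$ above $\ell$ as $\alpha_1,\dots,\alpha_{D+2}$, ending at the top. For each $i$, choose a leaf $\ell_i$ in the child subtree of $\alpha_i$ that does not contain $\ell$. Number the parts so that $\ell_{D+2}\in I_1$. There are two cases.

\emph{Step 3: $I_1$ contains some $\ell_i$ with $i\le D+1$.} Below the edge $\alpha_i\alpha_{i+1}$ lie the legs $\ell_i\in I_1$ and $\ell\notin I_1$. On its other side lie $\ell_{D+2}\in I_1$ and $o\notin I_1$. By Lemma~\ref{lem:tree}(b), applied to $\mathbf{T}$, the set $I_1$ is flat.

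Let $\tilde S$ be $S$ with its first argument left open, so that
\[
\langle T,S\rangle=\big\langle\big((\partial^{I_1}X)T_j\big)\otimes T_j',\ \tilde S\big\rangle .
\]
By Lemmas~\ref{lem:chain} and~\ref{lem:flow}(a), $\tilde S$ is a sum of integrals of tree tensors of total weight at most $CB^C$. Lemma~\ref{lem:tree}(a) gives $\|\tilde S_{\mathsf{L}'}\|\le CB^C$. Hence $|\langle T,S\rangle|\le CB^C|(\partial^{I_1}X)T_j|$, and \eqref{eq:goal} follows from \eqref{eq:flat}.

\emph{Step 4: $I_1$ contains none of $\ell_1,\dots,\ell_{D+1}$.} By Lemmas~\ref{lem:chain} and~\ref{lem:flow}(a), $S$ is a sum of integrals of tree tensors $S_0$, of total weight at most $CB^C$. In each $S_0$, the path from $\ell$ to $\ell_{D+2}$ passes through $D$ nodes of the network and then enters the factor $\partial^{I_1}X$. The $D+1$ legs $\ell_1,\dots,\ell_{D+1}$ lie outside that factor. So two of them, $\ell_i$ and $\ell_{i'}$ with $i<i'$, branch off the path at the same network node.

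Let $I$ consist of all legs that branch off at that node. It contains $\ell_i$ and $\ell_{i'}$, but neither $\ell$ nor $\ell_{D+2}$. Lemma~\ref{lem:tree}(b), applied to $T_j$ at the edge $\alpha_i\alpha_{i+1}$, gives $\|(T_j)_{I\cap\mathsf{L}}\|\le n^{-1}$. Let $Q_1$ and $Q_2$ be the factors of $S_0$ from Lemma~\ref{lem:tree}(c). Each has a leg of dimension $n$, so its norm is at most $\sqrt n$ times its weight.

If $I$ splits $\mathsf{L}'$, then $\|(T_j')_{I\cap\mathsf{L}'}\|\le n^{-1/2}$ and so $\|T_I\|\le n^{-3/2}$. This gives $|\langle T,S_0\rangle|\le n^{-1/2}\operatorname{wt}(S_0)$.

Otherwise all of $\mathsf{L}'$ belongs to one factor. Contract that factor with the unit tensor $T_j'$. By Lemma~\ref{lem:tree}(a), the result has norm at most the weight of the factor. Pairing what remains with $T_j$ gives $|\langle T,S_0\rangle|\le\sqrt n\cdot n^{-1}\operatorname{wt}(S_0)$. So \eqref{eq:goal} holds in both situations.

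\emph{Step 5: conclusion.} There are at most $C$ terms, so $|\Gamma(\LL v)|\le CB^Cd^{-1/2}$. Lemma~\ref{lem:test}(b) gives
\[
\Var[f-\LL v]^{1/2}\ge\frac{|\Gamma(f-\LL v)|}{(2k)!}\ge c\,\eta^{2k-2}-CB^Cd^{-1/2}.
\]
As before, the subtracted term is at most half of the first when $\nu,B\le d^c$ and $d\ge C$. The variance is then at least $c\,\nu^{-(2k-2)}\ge c\,\nu^{-2^{D+3}}$.
\end{proof}

\end{document}
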